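# A Short Proof of PARAFAC Identifiability for Blind Spatial Signature Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rong, Vorobyov, Gershman, and Sidiropoulos showed that the spatial signatures and power profiles of $M\ge2$ users are determined, up to permutation and scaling, by exact noise-free covariance matrices whenever $2k_{\mathbf A}+k_{\mathbf P}\ge 2M+2$. Here, $k_{\mathbf A}$ and $k_{\mathbf P}$ are the Kruskal ranks of the signature and power matrices. They obtained this by citing Kruskal's uniqueness theorem. In this paper, a short self-contained proof is given of both their theorem and Kruskal's theorem for complex three-way arrays. Following Lovitz and Petrov, uniqueness is reduced by counting to a rank inequality. The inequality is then proved directly: after a generic column scaling, the row spaces of two factor matrices lie in the null space of the third and share only the constant vectors. No permutation lemma, matroid decomposition, or induction on the number of terms is needed.**

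***Index Terms*—Blind spatial signature estimation, identifiability, Kruskal rank, parallel factor analysis.**

## I. INTRODUCTION

A base station with an antenna array can separate its users once it knows their spatial signatures. Rong *et al.* [1] proposed to learn these signatures without training, by letting each user vary its power over time. The resulting covariance matrices follow a parallel factor (PARAFAC) model, and the method rests on the uniqueness of that model [1, Th. 1]. In [1], uniqueness is inherited from Kruskal's theorem [2] in its complex form [3]. A simpler proof must therefore address the cited theorem itself.

Several proofs of Kruskal's theorem are available. The original one, streamlined by Stegeman and Sidiropoulos [4] and by Landsberg [5], identifies each factor matrix separately by means of a permutation lemma. One has to prove this lemma, verify its hypothesis by rank estimates, and show that the three resulting permutations agree. Rhodes [6] avoids the lemma, but needs simultaneous diagonalization and an induction involving several projections and cases.

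Other proofs are algorithmic [7], [8] or geometric. Blomenhofer and Lovitz [9] determine the irreducible components of a variety of low-rank contractions, recover the columns by two combinatorial lemmas, and then align the permutations. Sivan [10] gives a spectral proof together with a polynomial-time algorithm, relying on Lovász's theorem on generic sections of families of subspaces.

The closest work to ours is that of Lovitz and Petrov [11]. They subtract two decompositions, split the difference into groups that sum to zero, and apply a rank inequality to each group. This reduction is very short. The difficulty lies in the inequality, which they derive from a splitting theorem proved by ear decomposition of connected matroids.

In this paper, we keep their reduction and replace the splitting theorem by a direct argument about the intersection of two subspaces. We obtain the identifiability theorem of [1] at full strength, including the case of more users than sensors. The theorems and the inequality are known results, and the contribution is the proof of the inequality. The estimators and the Cramér–Rao bound of [1] are separate matters and are not treated.

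Sections II and III fix the model and notation. Section IV contains the statements and all proofs. Section V compares the argument with earlier ones and credits its ingredients, and Section VI concludes.

## II. DATA MODEL

Consider $M$ uncorrelated users observed by $K$ sensors during $P$ subblocks. Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_M]\in\mathbb C^{K\times M}$ contain their signatures. Let $\mathbf P=[\mathbf p_1,\dots,\mathbf p_M]\in\mathbb R^{P\times M}$ contain their powers, with $(p,m)$th entry $\nu_m(p)$. With the noise term removed, the covariance matrices of [1] are

$$\mathbf R(p)=\sum_{m=1}^M \nu_m(p)\,\mathbf a_m\mathbf a_m^H,\qquad p=1,\dots,P. \tag{1}$$

We write $(\cdot)^T$, $(\cdot)^*$, and $(\cdot)^H$ for the transpose, conjugate, and conjugate transpose. The question is whether (1) determines $\mathbf A$ and $\mathbf P$. Nonnegativity of the powers will not be used.

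## III. PARAFAC MODEL

Let $\mathbf x\circ\mathbf y\circ\mathbf z$ be the three-way array with entries $x_iy_lz_p$. We call it a *rank-1 array* if all three vectors are nonzero. Such an array determines its factors up to three scalars whose product is one, as is seen by fixing two indices of a nonzero entry and varying the third.

Stacking the matrices (1) gives the covariance array

$$\underline{\mathbf R}=\sum_{m=1}^M\mathbf a_m\circ\mathbf a_m^*\circ\mathbf p_m. \tag{2}$$

This is the case $\mathbf B=\mathbf A^*$, $\mathbf C=\mathbf P$ of the general model

$$\underline{\mathbf T}=\sum_{m=1}^M\mathbf a_m\circ\mathbf b_m\circ\mathbf c_m \tag{3}$$

where $\mathbf a_m,\mathbf b_m,\mathbf c_m$ are the columns of complex matrices $\mathbf A,\mathbf B,\mathbf C$ with arbitrary numbers of rows.

## IV. PARAFAC MODEL IDENTIFIABILITY

*Definition:* For a matrix $\mathbf A$ with $M$ columns, the Kruskal rank $k_{\mathbf A}$ is the largest $k\le M$ such that any $k$ of the columns are linearly independent.

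Part a) below is Kruskal's theorem, and part b) is [1, Th. 1].

**Theorem 1:** Let $M\ge2$.

a) Suppose that

$$k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge2M+2. \tag{4}$$

Then every expression of $\underline{\mathbf T}$ as a sum of at most $M$ rank-1 arrays consists of the $M$ terms of (3), in some order.

b) Suppose that

$$2k_{\mathbf A}+k_{\mathbf P}\ge2M+2. \tag{5}$$

If $\bar{\mathbf A}\in\mathbb C^{K\times M}$ and $\bar{\mathbf P}\in\mathbb R^{P\times M}$ produce the same matrices (1) as $\mathbf A$ and $\mathbf P$, then

$$\bar{\mathbf A}=\mathbf A\boldsymbol\Pi\boldsymbol\Delta_1,\qquad \bar{\mathbf P}=\mathbf P\boldsymbol\Pi\boldsymbol\Delta_2,\qquad \boldsymbol\Delta_1\boldsymbol\Delta_1^*\boldsymbol\Delta_2=\mathbf I \tag{6}$$

for a permutation matrix $\boldsymbol\Pi$ and diagonal matrices $\boldsymbol\Delta_1,\boldsymbol\Delta_2$.

No rank condition is imposed on the competing pair $\bar{\mathbf A},\bar{\mathbf P}$. For $M=1$, (6) holds without (5), by the property of rank-1 arrays noted in Section III. That case requires $\underline{\mathbf R}\neq\mathbf 0$, which is implicit in [1].

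### A. Rank Inequality

A nonempty list of rank-1 arrays is a *minimal zero sum* if its sum is zero and no nonempty proper sublist sums to zero. Such a list has at least two terms. The following inequality is contained in [11, Cor. 10], and we prove it from first principles.

**Lemma 1:** Let $\mathbf x_n\circ\mathbf y_n\circ\mathbf z_n$, $n=1,\dots,N$, be a minimal zero sum of complex rank-1 arrays. Let $\mathbf X,\mathbf Y,\mathbf Z$ be the matrices with columns $\mathbf x_n,\mathbf y_n,\mathbf z_n$. Then

$$\operatorname{rank}\mathbf X+\operatorname{rank}\mathbf Y+\operatorname{rank}\mathbf Z\le N+1. \tag{7}$$

*Proof:* Vectors in $\mathbb C^N$ will be multiplied entrywise, and $\mathbf 1$ is the all-ones vector. Let $\mathcal U,\mathcal V\subseteq\mathbb C^N$ be the row spaces of $\mathbf X,\mathbf Y$, with elements written as columns. For $S\subseteq\{1,\dots,N\}$, define the bilinear map

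$$\mathbf f_S(\mathbf u,\mathbf v)=\sum_{n\in S}u_nv_n\mathbf z_n,\qquad (\mathbf u,\mathbf v)\in\mathcal U\times\mathcal V.$$

Its values at pairs of rows of $\mathbf X$ and $\mathbf Y$ list the entries of $\sum_{n\in S}\mathbf x_n\circ\mathbf y_n\circ\mathbf z_n$. Hence $\mathbf f_S$ vanishes identically for the full index set, but for no nonempty proper subset.

**Step 1 (Scaling).** Choose $(\mathbf u,\mathbf v)\in\mathcal U\times\mathcal V$ such that

- $\dim(\mathbf v\,\mathcal U+\mathbf u\mathcal V)$ attains its maximum over $\mathcal U\times\mathcal V$;
- $\mathbf f_S(\mathbf u,\mathbf v)\ne\mathbf 0$ for every nonempty proper $S$.

To see that this is possible, take a minor of $[\operatorname{diag}(\mathbf v)\mathbf X^T,\ \operatorname{diag}(\mathbf u)\mathbf Y^T]$ of largest order among those not identically zero. Take also one component of each of these $\mathbf f_S$ that is not identically zero. The product of these finitely many polynomials is nonzero at some point, and that point has both properties.

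Taking $S=\{n\}$ shows that $u_nv_n\ne0$. Replace $(\mathbf x_n,\mathbf y_n,\mathbf z_n)$ by $(\mathbf x_n/u_n,\ \mathbf y_n/v_n,\ u_nv_n\mathbf z_n)$. This preserves the arrays and the three ranks. It divides all the spaces compared in the first condition by the same vector $\mathbf u\mathbf v$, and so preserves their dimensions.

We may therefore assume that the chosen pair is $(\mathbf 1,\mathbf 1)$. In particular, $\mathbf 1\in\mathcal U\cap\mathcal V$, and

$$\sum_{n\in S}\mathbf z_n\ne\mathbf 0\quad\text{for every nonempty proper }S. \tag{8}$$

For the full index set, $\mathbf f_S(\mathbf u,\mathbf v)=\mathbf Z(\mathbf u\mathbf v)$ is zero for all $\mathbf u\in\mathcal U$, $\mathbf v\in\mathcal V$. Setting either argument equal to $\mathbf 1$ gives

$$\mathcal W\triangleq\mathcal U+\mathcal V\subseteq\ker\mathbf Z. \tag{9}$$

**Step 2 (Perturbation).** Fix $\boldsymbol\lambda\in\mathcal U\cap\mathcal V$. We show that $\boldsymbol\lambda\mathcal W\subseteq\mathcal W$.

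Write a basis of $\mathcal W$ as $\mathbf g_j+\mathbf h_j$, $j=1,\dots,d$, with $\mathbf g_j\in\mathcal U$ and $\mathbf h_j\in\mathcal V$. For any $\mathbf u\in\mathcal U$ and $\varepsilon\neq0$, the $d+1$ vectors

$$\mathbf g_j+(\mathbf 1+\varepsilon\mathbf u)\mathbf h_j\quad(j=1,\dots,d),\qquad \boldsymbol\lambda\mathbf u=\frac{(\mathbf 1+\varepsilon\mathbf u)\boldsymbol\lambda-\boldsymbol\lambda}{\varepsilon} \tag{10}$$

lie in $\mathcal U+(\mathbf 1+\varepsilon\mathbf u)\mathcal V$. By the maximality in Step 1, this space has dimension at most $d$, so the vectors are linearly dependent.

Dependence is expressed by the vanishing of minors, and hence persists as $\varepsilon\to0$. In the limit, the first $d$ vectors are the basis of $\mathcal W$, and the last is still $\boldsymbol\lambda\mathbf u$. Thus $\boldsymbol\lambda\,\mathcal U\subseteq\mathcal W$. Exchanging the roles of $\mathcal U$ and $\mathcal V$ gives $\boldsymbol\lambda\mathcal V\subseteq\mathcal W$.

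**Step 3 (Dimension count).** Since $\mathbf 1\in\mathcal W$ and $\boldsymbol\lambda\mathcal W\subseteq\mathcal W$, the space $\mathcal W$ contains $\mathbf 1,\boldsymbol\lambda,\boldsymbol\lambda^2,\dots$. By polynomial interpolation, it contains the indicator vector of $S=\{n:\lambda_n=\lambda_1\}$. Then (9) gives $\sum_{n\in S}\mathbf z_n=\mathbf 0$, and (8) forces $S$ to be the full index set.

Every $\boldsymbol\lambda\in\mathcal U\cap\mathcal V$ is therefore constant, so $\dim(\mathcal U\cap\mathcal V)=1$. Using (9) again,

$$\operatorname{rank}\mathbf X+\operatorname{rank}\mathbf Y-1=\dim\mathcal W\le N-\operatorname{rank}\mathbf Z. \qquad\blacksquare$$

Only the auxiliary scaling was chosen generically. The lemma holds for every minimal zero sum.

### B. Proof of Theorem 1

We use the counting argument of [11, Sec. 5]. Each Kruskal rank is at most $M$, so (4) forces each to be at least 2. In particular, the terms of (3) are nonzero. Moreover, for $2\le s\le M$,

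$$\min(k_{\mathbf A},s)+\min(k_{\mathbf B},s)+\min(k_{\mathbf C},s)\ge2s+2. \tag{11}$$

Indeed, if two of the Kruskal ranks are at least $s$, the left side is at least $s+s+2$. Otherwise, at most one of them exceeds $s$, and by at most $M-s$. The left side is then at least $2M+2-(M-s)\ge2s+2$.

Now let $\underline{\mathbf T}$ also be a sum of $\bar M\le M$ rank-1 arrays. The $M$ true terms and the negatives of the $\bar M$ competing terms sum to zero. Partition them into as many nonempty zero-sum groups as possible, so that each group is a minimal zero sum. Consider a group with $s$ true terms and $t$ competing terms.

1) If $s=0$, then $t>s$, because the group is nonempty.
2) If $s=1$, then $t\ge1$, because the true term is nonzero.
3) If $s\ge2$, the ranks of the group's three factor matrices are at least the three minima in (11). Lemma 1 gives $2s+2\le s+t+1$, so $t>s$.

Thus $t\ge s$ in every group, with equality only if $s=t=1$. Summing over the groups and using $\bar M\le M$ shows that equality holds in each. Every group therefore pairs one true term with an equal competing term. This proves a).

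For b), take $\mathbf B=\mathbf A^*$ and $\mathbf C=\mathbf P$. Since $k_{\mathbf A^*}=k_{\mathbf A}$, condition (5) is (4). Apply a) to the nonzero terms produced by $\bar{\mathbf A},\bar{\mathbf P}$. There must be $M$ of them, and for some permutation $\pi$,

$$\bar{\mathbf a}_m\circ\bar{\mathbf a}_m^*\circ\bar{\mathbf p}_m=\mathbf a_{\pi(m)}\circ\mathbf a_{\pi(m)}^*\circ\mathbf p_{\pi(m)},\qquad m=1,\dots,M.$$

Hence $\bar{\mathbf a}_m=\delta_m\mathbf a_{\pi(m)}$ and $\bar{\mathbf p}_m=\gamma_m\mathbf p_{\pi(m)}$ with $\delta_m\delta_m^*\gamma_m=1$, which is (6). $\blacksquare$

### C. Almost Sure Identifiability

The sensor counts of [1, Th. 2] follow by the same deduction as in [1]. We combine its two cases into one inequality.

**Theorem 2:** Let $M,P\ge2$. Let $\mathbf A$ and $\mathbf P$ have distributions that are absolutely continuous with respect to Lebesgue measure on $\mathbb C^{KM}$ and $\mathbb R^{PM}$, respectively. If

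$$2K+\min(P,M)\ge2M+2 \tag{12}$$

then the conclusion of Theorem 1b) holds with probability one.

*Proof:* Every minor is a nonzero polynomial in the matrix entries, and so vanishes with probability zero. Almost surely, then, $k_{\mathbf A}=\min(K,M)$ and $k_{\mathbf P}=\min(P,M)\ge2$. If $K\ge M$, these values satisfy (5). If $K<M$, condition (5) is (12). $\blacksquare$

## V. DISCUSSION

### A. Comparison With Earlier Proofs

Beyond basic linear algebra, Section IV-A uses only polynomial interpolation and the fact that a product of nonzero polynomials is nonzero somewhere. As in [11], whole rank-1 terms are matched at once. The separate recovery of each factor matrix and the alignment of permutations in [2], [4], [5], and [9] are therefore unnecessary.

The saving over [11] lies in the proof of (7). There, one shows that matroid connectivity passes from product tensors to their factors and constructs an ear decomposition. One then proves a rank estimate for the first circuit and another for each later ear. An induction over the ears gives the two-factor case, from which the case of more factors is deduced. Here, a scaling and the identity in (10) replace these stages.

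The shorter argument loses nothing for complex three-way arrays. Apart from ensuring nonzero terms, condition (4) served only to make the ranks of any $s\ge2$ corresponding columns of $\mathbf A,\mathbf B,\mathbf C$ add up to at least $2s+2$. That weaker requirement is the three-way criterion of [11, Th. 2], which is thus also proved over $\mathbb C$. The cited works have further results that are not claimed here, such as higher order arrays [11], border rank [9], and recovery algorithms [7], [8], [10].

### B. Origin of the Ingredients

The statement of Lemma 1 and its use in Section IV-B are due to Lovitz and Petrov [11], following a conjecture of Lovitz [12].

Step 2 is an instance of a classical principle associated with Flanders [13]. In a linear space of complex matrices, every member maps the kernel of a member of maximal rank into the range of that member.

For a generic pair, $\mathbf v\,\mathcal U+\mathbf u\mathcal V$ is the tangent space to the Hadamard product of $\mathcal U$ and $\mathcal V$. Its dimension was determined by Bernstein [14]. Antolini, Dewar, and Tanigawa [15] rederived it from the theorem of Lovász that is also used in [10].

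The passage in Step 3 from a multiplier that preserves a subspace to indicator vectors is familiar from Kneser's theorem for codes, due to Mirandola and Zémor [16]. That theorem is a close relative of (7).

None of these results is assumed in our proof. To our knowledge, the direct derivation of Lemma 1 given here has not appeared before.

## VI. CONCLUSIONS

A self-contained proof has been given of the identifiability theorem of [1] under its original Kruskal rank condition, together with its almost sure consequence. The same argument proves Kruskal's theorem for complex three-way arrays. Its one substantial step is that, in a suitably scaled minimal zero sum, the row spaces of two factor matrices meet only in the constant vectors. Uniqueness then follows by counting dimensions and terms.

## REFERENCES

[1] Y. Rong, S. A. Vorobyov, A. B. Gershman, and N. D. Sidiropoulos, "Blind spatial signature estimation via time-varying user power loading and parallel factor analysis," *IEEE Trans. Signal Process.*, vol. 53, 2005, doi: 10.1109/TSP.2005.845441.

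[2] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

[3] N. D. Sidiropoulos, G. B. Giannakis, and R. Bro, "Blind PARAFAC receivers for DS-CDMA systems," *IEEE Trans. Signal Process.*, vol. 48, no. 3, pp. 810–823, 2000.

[4] A. Stegeman and N. D. Sidiropoulos, "On Kruskal's uniqueness condition for the Candecomp/Parafac decomposition," *Linear Algebra Appl.*, vol. 420, pp. 540–552, 2007.

[5] J. M. Landsberg, "Kruskal's theorem," arXiv:0902.0543, 2009.

[6] J. A. Rhodes, "A concise proof of Kruskal's theorem on tensor decomposition," *Linear Algebra Appl.*, vol. 432, 2010; arXiv:0901.1796.

[7] I. Domanov and L. De Lathauwer, "Canonical polyadic decomposition of third-order tensors: Reduction to generalized eigenvalue decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014; arXiv:1312.2848.

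[8] V. Bhargava, L. J. Schulman, and S. Sivan, "An algorithmic proof of Kruskal's tensor decomposition theorem," in *Proc. ICALP*, LIPIcs, vol. 374, art. 31, 2026.

[9] A. Taveira Blomenhofer and B. Lovitz, "Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions," arXiv:2608.21562, 2026.

[10] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693, 2026.

[11] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023. Numbering follows arXiv:2103.15633.

[12] B. Lovitz, "Toward a generalization of Kruskal's theorem on tensor decomposition," arXiv:1812.00264, 2018.

[13] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, pp. 10–16, 1962.

[14] D. I. Bernstein, "Generic symmetry-forced infinitesimal rigidity: Translations and rotations," arXiv:2003.10529, 2020.

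[15] D. Antolini, S. Dewar, and S. Tanigawa, "Dilworth truncations and Hadamard products of linear spaces," arXiv:2508.04798, 2025.

[16] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1501.06419.
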